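# The Jacobian rate of $m$-block alternating minimization is off by a factor $n^{1-2/m}$ in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

For two-block alternating minimization (AM) on a strongly convex quadratic, the non-asymptotic contraction of the function value gap is determined exactly by the spectral radius $\rho$ of the Jacobian. We ask how much of this agreement survives with $m\ge3$ blocks and $n$ variables. We show that

$$\mathcal O\!\left(\frac{n^{1-2/m}\log^{2/m}(1/\varepsilon)+\log(1/\varepsilon)}{1-\rho}\right)$$

sweeps reduce the gap by a factor $\varepsilon$, with a constant that depends only on $m$. This holds on every strongly convex quadratic, and locally on every strongly convex function with Lipschitz Hessian. For $n\ge 2(m-1)$ and $\varepsilon\le e^{-3}$, quadratics attain the bound up to a constant depending on $m$. They do so for every $\rho\in[\frac12,1)$ when $m=3$, and for every $\rho$ with $1-\rho\le 1/(12m^5\log n)$ when $m\ge4$.

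## 1 Introduction and background

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex and twice continuously differentiable, with minimizer $z^\star$. Split the variable into $m$ nonempty blocks, $z=(z_1,\dots,z_m)$. We call one pass through the blocks a *sweep*.

**Algorithm 1.** Cyclic $m$-block alternating minimization

> **input** $z^0$
> **for** $k=0,1,\dots$
> &emsp;**for** $i=1,\dots,m$
> &emsp;&emsp;$z_i^{k+1}=\arg\min_x f(z_1^{k+1},\dots,z_{i-1}^{k+1},x,z_{i+1}^k,\dots,z_m^k)$
> &emsp;**end for**
> **end for**

Global rates in terms of smoothness and strong convexity constants are classical [BT13]. The local behavior is governed by the quadratic model $f(z^\star)+\frac12\|z-z^\star\|_A^2$, where $A=\nabla^2f(z^\star)$.

On this model, minimizing over block $i$ applies to the error $z-z^\star$ the $A$-orthogonal projection $\Pi_i$ onto $X_i=\{x:(Ax)_i=0\}$. Every sweep ends in $X_m$, so we work with

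$$T=\Pi_m\cdots\Pi_1\big|_{X_m}.$$

All norms of $T$ and its powers are taken with respect to $\|\cdot\|_A$. There are two ways to measure the speed of AM.

1. **The Jacobian.** The Jacobian of a sweep at $z^\star$ is $\Pi_m\cdots\Pi_1$. Its spectral radius $\rho$ equals that of $T$ and gives the asymptotic rate.
2. **The function value gap.** From the worst start in $X_m$, $k$ sweeps multiply the gap of the model by $\|T^k\|^2$. The non-asymptotic complexity is therefore
$$K_A(\varepsilon)=\min\{k:\|T^k\|^2\le\varepsilon\}.$$
A start outside $X_m$ costs at most one more sweep.

Gao [Gao26] analyzes the gap directly for $m=2$ and finds that nothing is lost relative to the Jacobian. Indeed, $T$ is then self-adjoint, so $\|T^k\|=\rho^k$. For $m\ge3$, the operator $T$ need not be normal. This raises a question: *in the worst case, how far is the non-asymptotic rate from the Jacobian rate, and how does the answer depend on the number of blocks?*

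Two lines of earlier work come close.

- The norm of a product of projections is given exactly by the Xu–Zikatanov identity [XZ02]. The numerical range of such a product lies in a Stolz domain, which yields rates in terms of angles between the subspaces [BS16]. These estimates are not in terms of $\rho$.
- For a general $n\times n$ contraction, powers and resolvents can be bounded through the eigenvalues [You78, DS06, Sze14]. The sharp resolvent bound of Davies and Simon gives $\|(I-T)^{-1}\|=\mathcal O(n/(1-\rho))$, with a loss that is linear in $n$.

We show that the loss for AM is $n^{1-2/m}$. We know of no earlier bound in terms of $\rho$ with this exponent, and no earlier matching instances. Throughout, we write

$$\alpha=1-\frac2m,\qquad \delta=1-\rho,\qquad \ell=\log\frac1\varepsilon,\qquad \Phi(\varepsilon)=\frac{n^{\alpha}\ell^{2/m}+\ell}{\delta}.$$

The symbols $c_m$ and $C_m$ denote positive constants that depend only on $m$ and may change from one statement to the next.

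**Theorem 1.** *Let $m\ge3$ and $A\succ0$. Then*

$$K_A(\varepsilon)\le300\,m^2\,\Phi(\varepsilon)\quad\text{for all }\varepsilon\le e^{-1},\qquad\text{and}\qquad 1-\|T\|^2\ge c_m\frac{1-\rho}{n^{1-2/m}}.$$

The complexity bound extends to non-quadratic functions near the minimizer.

**Theorem 2.** *Let $m\ge3$, and let $f$ be $\mu$-strongly convex with $H$-Lipschitz Hessian. Suppose that*

$$f(z^0)-f(z^\star)\le c_m\frac{\mu^3}{H^2}\cdot\frac{(1-\rho)^2}{n^{2-4/m}}.$$

*If $\varepsilon\le e^{-1}$ and $k\ge C_m\Phi(\varepsilon)$, then $f(z^k)-f(z^\star)\le\varepsilon\,[f(z^0)-f(z^\star)]$.*

As in [Gao26], any global complexity bound can be used to reach this threshold. The next theorem shows that the exponents of both $n$ and $\ell$ in $\Phi$ are optimal.

**Theorem 3.** *Let $m\ge3$, $n\ge2(m-1)$ and $\delta>0$. Suppose that one of the following holds:*

- *(a) $m=3$, $\delta\le\frac12$ and $\gamma=\frac13$;*
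- *(b) $\delta\le\frac1{12m^5}$ and $\gamma=1-\frac2m-2m^5\delta$.*

*Then there is a real $n\times n$ matrix $A\succ0$, partitioned into $m$ blocks, with $\rho=1-\delta$ and*

$$K_A(\varepsilon)\ge c_m\frac{n^{\gamma}\ell^{2/m}+\ell}{\delta}\quad\text{for all }\varepsilon\le e^{-3},\qquad\text{and}\qquad1-\|T\|^2\le C_m\frac{\delta}{n^\gamma}.$$

In case (b), we have $n^\gamma\ge e^{-1/6}n^\alpha$ whenever $\delta\le1/(12m^5\log n)$. Hence, for each fixed $m\ge3$, all $n\ge 2(m-1)$ and all $\varepsilon\le e^{-3}$,

$$\sup_{A\succ0}\frac{1-\rho}{1-\|T\|^2}=\Theta\big(n^{1-2/m}\big),\qquad \sup_{A\succ0}\,(1-\rho)K_A(\varepsilon)=\Theta\big(n^{1-2/m}\ell^{2/m}+\ell\big).$$

**Remark 1.** The exponent $1-2/m$ vanishes at $m=2$, which agrees with [Gao26]. One more block already breaks the agreement. There are three-block quadratics with $\rho=\frac12$ on which AM needs $\Omega(n^{1/3})$ sweeps to reduce the gap by the factor $e^{-3}$. With two blocks and the same $\rho$, three sweeps suffice.

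**Remark 2.** Some finer questions remain open.

- For $m\ge4$ and a fixed $\rho$ near $1$, the exponents of $n$ in Theorems 1 and 3 differ by $2m^5(1-\rho)$. We do not know whether this difference can be removed.
- We have not optimized the dependence of the constants on $m$, and we do not claim that the threshold in Theorem 2 is sharp.

## 2 Local convergence analysis with $m$ blocks

This section proves Theorems 1 and 2. We complexify $X_m$ and equip it with the $A$-inner product. Let $W(T)=\{\langle Tx,x\rangle:\|x\|=1\}$ be the numerical range, and set

$$\theta=\frac\pi2-\frac\pi m=\frac{\alpha\pi}2,\qquad \omega=e^{2\pi\mathrm i/m},\qquad c=\frac{\cos\theta}{m+1}\ge\frac3{2m^2}.$$

The number of blocks enters through the angle $\theta$.

**Lemma 1.** *We have $\|T\|<1$, and $\|x-Tx\|^2\le m(\|x\|^2-\|Tx\|^2)$ for all $x\in X_m$. Every $\zeta\in W(T)$ satisfies*

$$|\arg(1-\zeta)|\le\theta\qquad\text{and}\qquad|\zeta|\le e^{-c|1-\zeta|}.$$

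*Proof.* Let $x_0=x\in X_m$ be a unit vector, and let $x_i=\Pi_ix_{i-1}$. Pythagoras' theorem gives

$$\sum_{i=1}^m\|x_i-x_{i-1}\|^2=1-\|Tx\|^2.$$

The bound on $\|x-Tx\|^2$ follows from Cauchy–Schwarz. If $\|Tx\|=1$, then $x$ lies in every $X_i$, so $Ax=0$, which is impossible. Hence $\|T\|<1$.

Let $\zeta=\langle Tx,x\rangle$. Since $\Pi_mx=x$, we have $\zeta=\langle x_{m-1},x_0\rangle$. Moreover, $\langle x_i-x_{i-1},x_i\rangle=0$ for $1\le i\le m-1$. Regard $x_0,\dots,x_{m-1}$ as a closed polygon indexed by $\mathbb Z_m$, with Fourier expansion $x_i=\sum_j\omega^{ij}\xi_j$. Then

$$1-\zeta=\sum_{i\in\mathbb Z_m}\langle x_i-x_{i-1},x_i\rangle=m\sum_{j=1}^{m-1}(1-\omega^{-j})\|\xi_j\|^2.$$

The number $1-\omega^{-j}$ has argument $\frac\pi2-\frac{\pi j}m\in[-\theta,\theta]$. This proves the sector bound.

Finally, put $s=|1-\zeta|$. We have $s^2\le\|x-Tx\|^2\le m(1-|\zeta|^2)$, so

$$1-|\zeta|^2=2\operatorname{Re}(1-\zeta)-s^2\ge2s\cos\theta-m(1-|\zeta|^2).$$

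Thus $|\zeta|^2\le1-2cs\le e^{-2cs}$. □

The ingredients of Lemma 1 are classical. The bound on $\|x-Tx\|$ is Halperin's [Hal62], and the polygon computation underlies Asplund's criterion for cyclic monotonicity [Asp70]. For $m=3$ it recovers Crouzeix's angle $\pi/6$ for a product of two projections; see [Kla14]. The restriction to $X_m$ is the device used in [Gao26]. It gives the polygon $m$ vertices rather than $m+1$, which is needed for the sharp exponent.

The next lemma combines the sector with the dimension. Its proof is in Appendix A.

**Lemma 2.** *Let $p\in\{1,\dots,n\}$. If $k\ge75m^2n^\alpha p^{1-\alpha}/\delta$, then $\|T^k\|\le(1+\sqrt2)e^{-p}$.*

**Proof of Theorem 1.** Let $p=\lceil\ell/2+1\rceil\le\frac52\ell$.

If $p\le n$, then Lemma 2 gives $K_A(\varepsilon)\le190m^2n^\alpha\ell^{2/m}/\delta$, because $(1+\sqrt2)^2e^{-2p}\le e^{-\ell}$.

If $p>n$, apply Lemma 2 with $n$ in place of $p$. For $k_0=\lceil75m^2n/\delta\rceil$ it gives $\|T^{k_0}\|^2\le e^{-n}$. Since $n<\frac52\ell$, we get

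$$K_A(\varepsilon)\le k_0\lceil\ell/n\rceil\le76m^2(\ell+n)/\delta\le266m^2\ell/\delta.$$

For the one-sweep bound, let $B=I-T$ and $k_1=K_A(e^{-2})\le1200m^2n^\alpha/\delta$. Then $\|B^{-1}\|\le\sum_k\|T^k\|\le2k_1$.

Let $D\succ0$ be the Hermitian part of $B$. By Lemma 1, $B=D^{1/2}(I+\mathrm iY)D^{1/2}$ with $Y$ Hermitian and $\|Y\|\le\tan\theta$. The Hermitian part of $B^{-1}$ is

$$D^{-1/2}(I+Y^2)^{-1}D^{-1/2}\succeq\cos^2\theta\;D^{-1}.$$

Hence $D\succeq\frac{\cos^2\theta}{2k_1}I$. For every unit vector $x$, Lemma 1 now gives

$$\frac{\cos^2\theta}{k_1}\le2\langle Dx,x\rangle=1-\|Tx\|^2+\|x-Tx\|^2\le(m+1)(1-\|Tx\|^2).\qquad□$$

**Proof of Theorem 2.** Assume $z^\star=0$ and $f(z^\star)=0$, and let $|\cdot|$ be the Euclidean norm. Define the normalized gap and norm

$$\Delta(z)=H^2\mu^{-3}f(z),\qquad \nu(z)=H\mu^{-3/2}\|z\|_A.$$

Strong convexity gives $H|z|/\mu\le\min\{\nu(z),\sqrt{2\Delta(z)}\}$. Together with $|f(z)-\frac12\|z\|_A^2|\le\frac H6|z|^3$, this implies

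$$\tfrac14\nu(z)^2\le\Delta(z)\le\tfrac34\nu(z)^2\qquad\text{whenever }\Delta(z)\le1.\tag{1}$$

Let $z^+$ be obtained from $z$ by minimizing $f$ over block $i$. Then $\Pi_iz=\Pi_iz^+$, and

$$\|z^+-\Pi_iz\|_A^2=g^\top A_{ii}^{-1}g,\qquad g=(Az^+)_i=(Az^+-\nabla f(z^+))_i.$$

Since $|g|\le\frac H2|z^+|^2\le Hf(z)/\mu$, we obtain $\nu(z^+-\Pi_iz)\le\Delta(z)$.

The projections are $\nu$-contractions and $\Delta$ never increases. Thus $k+1$ sweeps take $z$ to a point $z'$ with $\nu(z')\le\|T^k\|\nu(z)+m(k+1)\Delta(z)$. If $\Delta(z)\le1$, then (1) yields

$$\Delta(z')\le\Big(2\|T^k\|+m(k+1)\sqrt{\Delta(z)}\Big)^2\Delta(z).\tag{2}$$

Divide the run into phases $j=0,1,\dots$. Phase $j$ has $k_j+1$ sweeps, where $\ell_j=(3/2)^j$ and $k_j=K_A(e^{-\ell_j}/16)$. By Theorem 1, there is a constant $C\ge1$, depending only on $m$, such that

$$k_j+1\le C(n^\alpha\ell_j^{2/m}+\ell_j)/\delta\le2Cn^\alpha\ell_j/\delta.\tag{3}$$

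Let $\Delta_j$ be the normalized gap at the start of phase $j$. Choose $c_m$ so that $\sqrt{\Delta_0}\le\delta/(4emCn^\alpha)$. We claim that $\Delta_j\le e^{-2(\ell_j-1)}\Delta_0$.

The claim is true for $j=0$. If it holds for $j$, then (3) gives

$$m(k_j+1)\sqrt{\Delta_j}\le\tfrac12\ell_je^{-\ell_j}\le\tfrac12e^{-\ell_j/2}.$$

Also $2\|T^{k_j}\|\le\frac12e^{-\ell_j/2}$. So (2) gives $\Delta_{j+1}\le e^{-\ell_j}\Delta_j$, which is the claim for $j+1$.

Stop at the first $J$ with $2(\ell_J-1)\ge\ell$. Then $\Delta_J\le\varepsilon\Delta_0$ and $\ell_{J-1}\le\frac32\ell$. The first bound in (3) is a sum of two geometric sequences, so the first $J$ phases contain at most $C_m\Phi(\varepsilon)$ sweeps. □

## 3 Quadratics that attain the bound

This section proves Theorem 3. We make AM simulate a one-sided random walk with heavy-tailed jumps on $d$ sites, where $d$ is proportional to $n$. The spectral radius sees only the probability that the walk does not move. The gap stays large until the walk has crossed a constant fraction of the sites.

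The first lemma gives a way to prescribe $T$.

**Lemma 3.** *Let $G$ be a symmetric matrix partitioned into $m-1$ blocks. Let $N$ be its block lower triangular part, including the diagonal blocks. Suppose $0\prec E\preceq G$, and put $V=(G-E)^{1/2}$. Consider the strongly convex quadratic*

$$f(y,v)=\tfrac12y^\top Ey+\tfrac12|v-Vy|^2,$$

*whose $m$ blocks are those of $y$, followed by $v$. Then $X_m=\{(y,Vy)\}$, the squared $A$-norm on $X_m$ is $y^\top Ey$, and $T$ acts by $y\mapsto(I-N^{-1}E)y$.*

*Proof.* The first two assertions are immediate. With $v=Vy$ held fixed, the gradient of $f(\cdot,v)$ at $y'$ is $Ey+G(y'-y)$. The first $m-1$ block updates therefore solve $N(y^+-y)=-Ey$. The last update sets $v^+=Vy^+$. □

Let $S$ be the $d\times d$ lower shift matrix. The next lemma is proved in Appendix B.

**Lemma 4.** *Under the assumptions of Theorem 3, there are an integer $d\ge n/(4m)$, a probability generating function $\psi$, and an $m$-block matrix $A\succ0$ of order $n$ with the following properties.*

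- *$\rho=\psi(0)=1-\delta$.*
- *$1-\psi(z)\le3\delta(1-z)^\gamma$ for $0\le z\le1$.*
- *$T$ has an invariant subspace on which, in an orthonormal basis, it equals $\psi(S)$.*

**Proof of Theorem 3.** Since $\|T^k\|\ge(1-\delta)^k$ and $\delta\le\frac12$, we have

$$K_A(\varepsilon)\ge\frac{\ell}{4\delta}.\tag{4}$$

Let $U_k$ be a sum of $k$ independent random variables with generating function $\psi$. Testing against the all-ones vector gives

$$\|T^k\|\ge\frac1d\mathbf 1^\top\psi(S)^k\mathbf 1=\sum_{j<d}\Big(1-\frac jd\Big)\mathbb P(U_k=j)\ge\frac12\,\mathbb P(U_k\le d/2).$$

Put $p=\lfloor\ell/3\rfloor\ge\ell/6$, $R=d/(2p)$, $x=R^\gamma/(12\delta)$ and $s=\lfloor x\rfloor$. Markov's inequality with $z=e^{-1/R}$ gives

$$\mathbb P(U_s>R)\le\frac{1-\psi(z)^s}{1-z^R}\le\frac{3s\delta R^{-\gamma}}{1-e^{-1}}\le\frac12.$$

Splitting $ps$ steps into $p$ groups of $s$, we get $\mathbb P(U_{ps}\le d/2)\ge2^{-p}$. Consequently,

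$$\|T^{ps}\|^2\ge4^{-p-1}>e^{-3p}\ge\varepsilon.$$

If $x\ge1$, this shows $K_A(\varepsilon)>ps\ge px/2$. If $x<1$, then $px<\ell/3\le K_A(\varepsilon)$ by (4). In both cases,

$$K_A(\varepsilon)\ge\frac{px}2\ge\frac{d^\gamma p^{1-\gamma}}{48\delta}\ge\frac{d^\gamma\ell^{2/m}}{288\delta},$$

where we used $1-\gamma\ge2/m$. Averaging this bound with (4) proves the first assertion.

The second assertion follows from the first, because $K_A(e^{-3})\le4/(1-\|T\|^2)$. □

## A Proof of Lemma 2

We use the Crouzeix–Palencia theorem [CP17]: *if $g$ is holomorphic near $W(T)$, then $\|g(T)\|\le(1+\sqrt2)\max_{W(T)}|g|$.* We replace $\zeta^k$ by a smaller function that interpolates it on the spectrum. Interpolation through Blaschke products is a standard tool for such estimates; see [Sze14].

*Proof.* Fix $a\in(\alpha,1)$, and let $w(\zeta)=(1-\zeta)^{1/a}$. By Lemma 1, this function is holomorphic near $W(T)$ and maps $W(T)$ into the open right half-plane.

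Let $w_j$ be the images of the eigenvalues of $T$, listed with multiplicity. There are at most $n$ of them, and $|w_j|\ge r:=\delta^{1/a}$. Define

$$b(w)=\prod_j\frac{1-w/w_j}{1+w/\overline{w_j}}.$$

Then $|b(w)|\le1$ for $\operatorname{Re}w\ge0$. By the Cayley–Hamilton theorem, $b(w(T))=0$.

Let $R=pr/(3n)\le r/3$. On the disc $|w|\le R$, the function $1/b$ is holomorphic and

$$|1/b(w)|\le\Big(\frac{1+R/r}{1-R/r}\Big)^n\le e^{3nR/r}=e^p.$$

By Cauchy's estimate, its $j$-th Taylor coefficient at $0$ has modulus at most $e^pR^{-j}$. Let $h$ be its Taylor polynomial of degree $p-1$. For $\operatorname{Re}w\ge0$, put $x=|w|/R$.

- If $x\le\frac12$, then $|1-bh|\le|1/b-h|\le2e^px^p$.
- If $x\ge\frac12$, then $|1-bh|\le1+e^p\sum_{j<p}x^j\le(1+pe^p)(2x)^p$.

In both cases,

$$|1-b(w)h(w)|\le(4ex)^p\le\Big(\frac{33n|w|}{pr}\Big)^p.$$

Now let $g(\zeta)=\zeta^k\,[1-b(w(\zeta))h(w(\zeta))]$, so that $g(T)=T^k$. Writing $s=|1-\zeta|$ and using Lemma 1, we obtain

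$$\frac{\|T^k\|}{1+\sqrt2}\le\sup_{s\ge0}\;e^{-cks}\Big[\frac{33n}p\Big(\frac s\delta\Big)^{1/a}\Big]^p=\Big[\frac{33n}p\Big(\frac p{eack\delta}\Big)^{1/a}\Big]^p.$$

Let $a\downarrow\alpha$. Since $\alpha c\ge1/(2m^2)$, the assumption on $k$ gives

$$\frac p{e\alpha ck\delta}\le\frac2{75e}\Big(\frac pn\Big)^\alpha\le\frac1{100}\Big(\frac pn\Big)^\alpha.$$

As $1/\alpha\ge1$, the last bracket is at most $0.33<e^{-1}$. □

## B Proof of Lemma 4

For a real matrix $M$, let $M_s$ and $M_a$ be its symmetric and skew-symmetric parts.

*Proof.* Both constructions below use at most $n$ variables. Any remaining variables are placed in the last block, with the decoupled objective $\frac12|\cdot|^2$. This does not change $T$.

The function $u(z)=1-(1-z)^\gamma$ is a probability generating function, that of the Sibuya distribution. Let $Q=(I-S)^{-\gamma}$. For $0<r<1$ and $x\in\mathbb C^d$,

$$x^*(I-rS)^{-\gamma}x=\frac1{2\pi}\int_0^{2\pi}(1-re^{\mathrm i\tau})^{-\gamma}\Big|\sum_jx_je^{\mathrm ij\tau}\Big|^2\,\mathrm d\tau.$$

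The first factor in the integrand has modulus at least $\frac12$ and argument in $[-\frac{\gamma\pi}2,\frac{\gamma\pi}2]$. We also have $\frac12\cos\frac{\gamma\pi}2\ge\frac12\sin\frac\pi m\ge\frac1m$. Letting $r\uparrow1$ gives

$$Q_s\succeq\tfrac1mI,\qquad\text{and}\qquad Q_s\pm\mathrm iQ_a/t\succeq0\quad\text{for all }t\ge\tan\tfrac{\gamma\pi}2.\tag{5}$$

**Case (a).** Let $d=2\lfloor n/4\rfloor$, and set

$$\beta=\frac1\delta-\frac43\ge\frac1{3\delta},\qquad F=\frac43I+\beta Q.$$

Then $I-F^{-1}=\psi(S)$, where

$$\psi(z)=1-\frac1{\frac43+\beta(1-z)^{-\gamma}}=\frac14+\frac34\cdot\frac{\beta}{\beta+\frac43-\frac43u(z)}.$$

The second expression shows that $\psi$ is a probability generating function. The first shows that $\psi(0)=1-\delta$ and $1-\psi(z)\le3\delta(1-z)^\gamma$. It remains to realize $I-F^{-1}$ as $T$.

Write $F=F_s^{1/2}(I+\Omega)F_s^{1/2}$ with $\Omega$ skew-symmetric. By (5), $F_s\pm\mathrm i\sqrt3F_a\succeq\frac43I$. In particular, $\|\Omega\|<1/\sqrt3$. Averaging the inverses of these two matrices and inverting again gives

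$$F_s^{1/2}(I+3\Omega^2)F_s^{1/2}\succeq\tfrac43I.\tag{6}$$

Since $d$ is even, there are an orthogonal matrix $O$ and angles $\varphi_j\in[0,\pi/6)$ such that

$$\Omega=O^\top\Big(\bigoplus_j\tan\varphi_j\,J\Big)O,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

With $s_j=\sin\varphi_j$, define

$$G_j=\begin{pmatrix}1&2s_j\\2s_j&1\end{pmatrix},\qquad N_j=\begin{pmatrix}1&0\\2s_j&1\end{pmatrix},\qquad\Sigma_j=\begin{pmatrix}1&s_j\\s_j&1\end{pmatrix}.$$

Direct computation gives $\Sigma_j^{-1/2}N_j\Sigma_j^{-1/2}=I+\tan\varphi_j\,J$ and

$$\Sigma_j^{-1/2}G_j\Sigma_j^{-1/2}\succeq\frac{1-2s_j}{1-s_j}I\succeq\frac34(1-3\tan^2\varphi_j)I.$$

Let $G=\bigoplus G_j$. Take the first coordinates of all the pairs as block 1 and the second coordinates as block 2. The block lower triangular part of $G$ is then $N=\bigoplus N_j$.

For $P=(\bigoplus\Sigma_j^{-1/2})\,O\,F_s^{1/2}$, we have $P^\top NP=F$. By (6), we also have $P^\top GP\succeq I$. Hence $E=P^{-\top}P^{-1}$ satisfies $0\prec E\preceq G$.

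Lemma 3 now gives a three-block quadratic in $2d\le n$ variables. In the orthonormal coordinates $P^{-1}y$, its operator is $T=I-F^{-1}=\psi(S)$. In particular, $\rho=1-\delta$.

**Case (b).** Let $d=\lfloor n/(2(m-1))\rfloor$, and set

$$\psi=1-\delta+\delta u,\qquad F=Q/\delta,\qquad\eta=3m^5\delta\le\tfrac14.$$

Then $\psi$ has the required properties, and $I-F^{-1}=\psi(S)$.

Let $G_0=\mathbf 1\mathbf 1^\top+\eta I$, of order $m-1$, and let $N_0$ be its lower triangular part. We will apply Lemma 3 with $G=G_0\otimes I_d$ and $N=N_0\otimes I_d$.

*Step 1: the angle of $N_0$.* We have $\frac12I\preceq(N_0)_s\preceq mI$ and $\|(N_0)_a\|\le\frac{m-2}2$. Therefore

$$t:=\big\|(N_0)_s^{-1/2}(N_0)_a(N_0)_s^{-1/2}\big\|\le m-2.$$

For $w=(\omega,\omega^2,\dots,\omega^{m-1})^\top$, summing the geometric series gives

$$w^*N_0w=\frac m{1-\omega^{-1}}+\eta(m-1)=\frac m2(1-\mathrm i\tan\theta)+\eta(m-1).$$

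Thus $t\ge\tan\theta/(1+2\eta)$. The function $\eta\mapsto\arctan\frac{\tan\theta}{1+2\eta}$ is $1$-Lipschitz on $[0,\infty)$, so

$$\arctan t\ge\theta-\eta\ge\theta-\pi m^5\delta=\frac{\gamma\pi}2.$$

*Step 2: embedding $F$.* The real normal form of a skew-symmetric matrix provides real vectors $e_1,e_2$ with

$$e_1^\top N_0e_1=e_2^\top N_0e_2=1,\qquad e_1^\top N_0e_2=-e_2^\top N_0e_1=t.$$

By (5) and Step 1, we can write $F_s+\mathrm iF_a/t=Y^*Y$, where $Y=Y_1+\mathrm iY_2$ and $Y_1,Y_2$ are real $d\times d$ matrices. For $Z=e_1\otimes Y_1+e_2\otimes Y_2$, we obtain

$$Z^\top NZ=Y_1^\top Y_1+Y_2^\top Y_2+t\,(Y_1^\top Y_2-Y_2^\top Y_1)=F.$$

Let the columns of $Z'$ be an $N_s$-orthonormal basis of $\ker(NZ)^\top$. Since $F$ is invertible, so is $P=[\,Z\;\;Z'\,]$. Moreover,

$$P^\top NP=\begin{pmatrix}F&*\\0&I+\Omega\end{pmatrix},\qquad\Omega^\top=-\Omega,\qquad\|\Omega\|\le t.$$

With $\kappa=2m^2\delta\le1$, define $E=P^{-\top}\operatorname{diag}(I,\kappa I)P^{-1}\succ0$.

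*Step 3: $E\preceq G$.* Write $y=h+h'$ with $h=Za$ and $h'=Z'a'$. Since $h'^\top Nh=0$, we have

$$y^\top Nh=\|h\|_{N_s}^2,\qquad h'^\top Ny=\|h'\|_{N_s}^2.$$

The bilinear form $N$ has norm $\sqrt{1+t^2}\le m$ with respect to $\|\cdot\|_{N_s}$. Hence $\|h\|_{N_s}$ and $\|h'\|_{N_s}$ are both at most $m\|y\|_{N_s}$.

By (5), $|a|^2\le m\delta\|h\|_{N_s}^2$. Also $|a'|=\|h'\|_{N_s}$. Therefore

$$y^\top Ey=|a|^2+\kappa|a'|^2\le(m\delta+\kappa)\,m^2\|y\|_{N_s}^2\le3m^5\delta\,|y|^2\le y^\top Gy.$$

*Step 4: the spectrum.* Lemma 3 gives an $m$-block quadratic in $2(m-1)d\le n$ variables with

$$P^{-1}TP=\begin{pmatrix}\psi(S)&*\\0&I-\kappa(I+\Omega)^{-1}\end{pmatrix}.$$

The range of $Z$ is invariant, and the columns of $Z$ are $E$-orthonormal. The only eigenvalue of $\psi(S)$ is $1-\delta$. The remaining eigenvalues have the form $1-\kappa/(1+\mathrm is)$ with $|s|\le t$, and

$$\Big|1-\frac\kappa{1+\mathrm is}\Big|^2=1-\frac{2\kappa-\kappa^2}{1+s^2}\le1-\frac\kappa{m^2}=1-2\delta\le(1-\delta)^2.$$

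Thus $\rho=1-\delta$. □
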